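\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Source Routing with Smaller Windows and No Loss of Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online {\em source routing} in a packet network with $m$
links. A set of paths is {\em $(w,r)$-admissible}, for $r<1$ and
$rw\ge1$, if the packets injected in any $T\ge w$ consecutive steps use
each link at most $rT$ times. Given injections for which such paths
exist, Andrews, Fern\'andez, Goel and Zhang find paths online with rate
$R\in(r,2r]$ and window $W=O(w\log m/(R-r)^2)$. We reduce the quadratic
dependence on $1/(R-r)$ to a nearly linear one, and we allow $R=r$. For
every $R\in[r,1)$ we find $(W,R)$-admissible paths with
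\[
W=O\Bigl(\frac w\ve\log\Bigl(m+\frac1\ve\Bigr)\Bigr),
\qquad\mbox{where }\ve=\frac{R-r}{r}+\frac1{rw}.
\]
Like their basic protocol, ours is deterministic and computes one
shortest path per packet from current link information. We prove a
matching lower bound for deterministic protocols when
$\ve\ge2^{-\sqrt m}$.

We then consider an adversary that is constrained only on the windows of
a fixed partition of time. Here the quadratic dependence is necessary
for deterministic protocols when $m^{-2}\le(R-r)/r\le1/12$ and $rw$ is
an integer. Nevertheless, we give a protocol for $n$-node networks that
keeps the rate $r$ with additive burstiness $3nm\cdot rw$.
\end{abstract}

\section{Introduction}

In the Adversarial Queueing Model~\cite{BKRSW,AAFKLL} an adversary
injects unit-size packets into a directed network whose links carry one
packet per step. The packet paths are {\em $(w,r)$-admissible} if, for
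every link and every interval of $T\ge w$ steps, at most $rT$ of the
packets injected in the interval use that link. For $r<1$, several
scheduling protocols deliver packets along such paths with bounded
delay~\cite{AAFKLL,AFGZ}. The bounds grow with $w$ and with $1/(1-r)$.

Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} posed the problem of
finding admissible paths online. The adversary reveals only the source
and destination of each packet. The injections are called
$(w,r)$-admissible if $(w,r)$-admissible paths exist for them; we refer
to these hidden paths as {\em reference paths}. A {\em source routing
protocol} fixes the whole path of each packet when it is injected, and
its paths must be $(W,R)$-admissible for a prescribed rate $R$. The
ratio $W/w$ is its competitive ratio.

Throughout, the network has $m\ge2$ links and $n$ nodes, none of them
isolated. Steps are numbered from 1, windows are integers, and
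$0<r\le R<1$. We assume $rw\ge1$, since otherwise no packet can be
injected. The protocol knows the network and $w,r,R$. Packets are
revealed one at a time, even within a step, and each is routed before
the next is revealed.

\subsection{Source Routing with Small Windows}

\paragraph{Our result.}
Let
\begin{equation}\label{eq:eps}
\ve=\frac{R-r}{r}+\frac1{rw}.
\end{equation}
In Section~\ref{s:upper} we give a deterministic protocol for
$(w,r)$-admissible injections with competitive ratio
$O(\ve^{-1}\log(m+\ve^{-1}))$. The ratio is finite at $R=r$, so the rate
need not increase at all. In Section~\ref{s:lower} we show that, for
$\ve\ge2^{-\sqrt m}$, no deterministic protocol has a better worst-case
ratio by more than a constant factor.

The protocol keeps two leaky buckets for each link, one draining twice
as fast as the other. It routes on shortest paths, where the length of a
link is exponential in the sum of its two buckets. We assume that the
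current lengths are available to the sources, as in the basic protocol
of~\cite{AFGZ}.

The usual analysis of exponential lengths has a second-order error,
which is paid for by raising the rate. We make the adversary pay
instead. Admissibility holds for {\em all} interval lengths $T\ge w$, so
every burst on the reference paths is preceded by a comparable amount of
unused capacity. This covers the error unless the length of the link has
just risen sharply. In that case the fast bucket is high, and its
drainage covers the error.

\paragraph{Relation to previous work.}
The best earlier bound that we know of is Theorem~2 of~\cite{AFGZ},
which adapts the flow algorithm of Garg and K\"onemann~\cite{GK}. It
requires $R>r$, and for $R\le2r$ its parameters give the ratio
$\Theta(\log m/(R-r)^2)$. For example, take $r\ge1/2$ and $R=(1+r)/2$.
The ratio then improves from
\[
\Theta\Bigl(\frac{\log m}{(1-r)^2}\Bigr)\qquad\mbox{to}\qquad
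O\Bigl(\frac1{1-r}\log\Bigl(m+\frac1{1-r}\Bigr)\Bigr).
\]
Exponential link lengths for online routing are due to Aspnes et
al.~\cite{AAFPW} and Awerbuch, Azar and Plotkin~\cite{AAP}. Leaky
buckets are a standard measure of burstiness~\cite{Cruz}, and shortest
path routing by virtual queues appears, for instance, in work of
Neely~\cite{Neely}. Our lower bound starts from the tournament argument
of Azar, Naor and Rom~\cite{ANR}.

\subsection{The Effect of Weakening Admissibility}

Partition time into consecutive windows of $w$ steps. Paths are {\em
weakly $(w,r)$-admissible} if the packets of each of these windows use
each link at most $rw$ times, and injections are weakly admissible if
they have such paths. Theorem~2 of~\cite{AFGZ} assumes only weak
admissibility of the injections, and guarantees only weak admissibility
of the paths. For stability the two notions are interchangeable. For the
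competitive ratio they turn out to be different.

\paragraph{Our result.}
Write $R=(1+\xi)r$ with $0<\xi\le1$, so that the ratio of~\cite{AFGZ} is
$\Theta(\log m/(r\xi)^2)$. In Section~\ref{s:weak} we turn weakly
$(w,r)$-admissible injections into $(W,R)$-admissible paths with
\[
\frac Ww=O\Bigl(\min\Bigl\{\frac{\log m}{\xi^2},\ \frac{nm}{\xi}\Bigr\}\Bigr).
\]
The second term comes from a different protocol, which routes at most
$rT+3nm\cdot rw$ packets through any link in any $T$ steps. When $rw$ is
an integer and $\xi\le1/12$, the resulting bound in terms of $m$ is
within a factor $O(\log m)$ of optimal for deterministic protocols. It
is within a constant factor if also $\xi\ge m^{-1/3}$ or
$\xi\le m^{-2}$. In particular, the bound of Section~\ref{s:upper} does
not extend to weakly admissible injections.

\paragraph{Relation to previous work.}
One of our two lower bounds for this case pairs up links of nearly equal
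excess, as Ajtai et al.~\cite{Carpool} do for the carpool problem. The
other uses the strategy of offering a nearly orthogonal vector, from
Spencer's balancing games~\cite{Spencer}. Its network was suggested by
B\'ar\'any's result~\cite{Barany} that many distinct directions force a
large imbalance in such games.

\subsection{Other Related Work}

Aiello et al.~\cite{AKOR} and Gamarnik~\cite{Gamarnik} give stable
protocols in which routing and scheduling are decided together, and
paths are not fixed at injection. Haeupler et al.~\cite{HPRSZ} give
deterministic local routing and scheduling for a static set of packets
in an undirected network, within a polylogarithmic factor of the optimal
completion time. Our concern is a rate that is equal or close to the
adversary's.

\section{Source Routing with Small Windows}
\label{s:upper}

This section proves our main result.

\begin{theorem}\label{t:main}
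Let $0<r\le R<1$ and $rw\ge1$, and define $\ve$ by~(\ref{eq:eps}). There
is a deterministic source routing protocol, using one shortest path
computation per packet, that finds $(W,R)$-admissible paths for all
$(w,r)$-admissible injections, where
\[
W=O\Bigl(\frac w\ve\log\Bigl(m+\frac1\ve\Bigr)\Bigr).
\]
The hidden constant is absolute.
\end{theorem}

\subsection{The Two-Bucket Protocol}

We describe the protocol in terms of a rate $\lambda\in(0,1]$, a
positive integer $K$ and a slack $\delta\in(0,1]$, which are chosen in
Section~\ref{s:param}. Let $\Lambda=\lambda K$. We assume that
$\delta\Lambda\ge1/2$ and that there are reference paths with the
following properties.
\begin{itemize}
\item[(A1)] The packets of any $T\ge K$ consecutive steps put load at
most $\lambda T$ on each link.
\item[(A2)] The packets of any $K$ consecutive steps put load at most
$(1-\delta)\Lambda$ on each link.
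\end{itemize}
In this subsection the reference paths may be {\em fractional}, that is,
a packet may be split among several paths.

\paragraph{Protocol.}
Let
\[
\rho=\Bigl(1-\frac\delta{16}\Bigr)\lambda,\qquad
\eta=\frac1{400\Lambda}.
\]
Note that $\eta\le\delta/200$ and $\eta\rho\le\eta\lambda=1/(400K)$.
Each link $e$ has a bucket $Q(e)$ that drains at rate $\rho$ and a
bucket $P(e)$ that drains at rate $2\rho$. The buckets are counters and
have no connection with how packets are scheduled.
Figure~\ref{f:protocol} gives the protocol.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\begin{tabbing}
123\=456\=789\=\kill
1\>set $Q(e)=P(e)=0$ for all $e$\\
2\>for each step $t=1,2,\dots$\\
3\>\>for each packet injected in step $t$\\
4\>\>\>route it on a shortest path $p$ under the lengths
$\exp(\eta(Q(e)+P(e)))$\\
5\>\>\>add 1 to $Q(e)$ and to $P(e)$ for all $e\in p$\\
6\>\>$Q(e)\leftarrow\max\{Q(e)-\rho,0\}$ and
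$P(e)\leftarrow\max\{P(e)-2\rho,0\}$ for all $e$
\end{tabbing}
\end{minipage}}
\caption{The two-bucket protocol.}
\label{f:protocol}
\end{figure}

\begin{theorem}\label{t:bucket}
Suppose that $\delta\Lambda\ge1/2$ and that (A1) and (A2) hold. In any
$T$ consecutive steps the two-bucket protocol routes at most
$\rho T+400\Lambda\ln(100m/\delta)$ packets through any link.
\end{theorem}

\paragraph{Analysis.}
We omit the link from the notation when it is fixed. Define
\[
x=e^{\eta(Q+P)},\qquad y=e^{\eta(Q-P)},\qquad
\Psi=x+y=2e^{\eta Q}\cosh(\eta P).
\]
Thus $x$ is the length of the link, and we call $\Psi$ its potential. We
always have $0\le P\le Q$, and so $1\le y\le x$. A subscript $t$ denotes
the value just before line~6 of step $t$, and a prime denotes the value
just after it. We regard the steps $t\le0$ as having no injections and
empty buckets. Line~6 reduces $Q+P$ by at most $3\rho$, so
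\begin{equation}\label{eq:slow}
x_{t+1}\ge x'_t\ge(1-3\eta\rho)x_t.
\end{equation}
Let $a_t$ be the load that the packets of step $t$ put on the link under
the reference paths. The first lemma bounds the change of potential in
one step.

\begin{lemma}\label{l:step}
For every $t$,
\begin{equation}\label{eq:arrive}
\sum_e\bigl(\Psi_t(e)-\Psi'_{t-1}(e)\bigr)
\le2\eta(1+2\eta)\sum_e a_t(e)x_t(e),
\end{equation}
and for every link,
\begin{equation}\label{eq:drain}
\Psi'_t-\Psi_t\le
-2\eta\rho x_t-\eta\rho(x_t-y_t)+6\eta^2\rho^2x_t+2\eta\rho.
\end{equation}
\end{lemma}
\begin{proof}
Routing a packet multiplies $x$ by $e^{2\eta}$ on the links of its path
and does not change $y$. The total potential therefore grows by
$e^{2\eta}-1\le2\eta(1+2\eta)$ times the length of the path. This length
is at most the current length of the packet's reference path (the
average length, if the packet is split). Current lengths are at most
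$x_t$. Summing over the packets of the step gives~(\ref{eq:arrive}).

For~(\ref{eq:drain}), put $h=\eta\rho$ and
\[
\widetilde\Psi=2e^{\eta(Q_t-\rho)}\cosh(\eta(P_t-2\rho))
=e^{-3h}x_t+e^hy_t.
\]
If $Q_t\ge\rho$ then $\Psi'_t\le\widetilde\Psi$, because $\cosh$ is
smallest at 0. If $Q_t<\rho$ then both buckets become empty, so
$\Psi'_t=2$, while $\widetilde\Psi\ge e^{-3h}+e^h\ge2-2h$. In both cases
$\Psi'_t\le\widetilde\Psi+2h$. Now use $e^{-3h}\le1-3h+5h^2$,
$e^h\le1+h+h^2$ and $y_t\le x_t$.
\end{proof}

To bound the right side of~(\ref{eq:arrive}) we feed the reference load
of a link into an imaginary server of rate $\lambda$. Write
$a(i,j]=\sum_{i<t\le j}a_t$. The backlog and the unused capacity of the
server are
\[
q_t=\max_{k\ge0}\bigl(a(t-k,t]-\lambda k\bigr),\qquad
u_t=\lambda-a_t+q_t-q_{t-1}.
\]
Since $q_t=\max\{0,q_{t-1}+a_t-\lambda\}$, we have $0\le u_t\le\lambda$.
The next lemma says that any backlog is matched by recently unused
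capacity.

\begin{lemma}\label{l:idle}
For every $t$ we have $q_t\le\Lambda$ and
$\sum_{s=t-2K+1}^tu_s\ge q_t+\delta\Lambda$.
\end{lemma}
\begin{proof}
In the definition of $q_t$, the terms with $k\ge K$ are at most 0 by
(A1), and the others are at most $\Lambda$ by (A2). Next let
\[
U_t=\sum_{s=t-K+1}^tu_s=q_t-\bigl(q_{t-K}+a(t-K,t]-\Lambda\bigr).
\]
The expression in parentheses equals
$\max_{k\ge K}(a(t-k,t]-\lambda k)$, which is at most 0 by (A1). Hence
$U_t\ge q_t$ for all $t$. By (A2) we also have
$U_t\ge q_t-q_{t-K}+\delta\Lambda$. Adding $U_{t-K}\ge q_{t-K}$ proves
the lemma.
\end{proof}

\begin{lemma}\label{l:key}
For every link and all integers $i\le j$,
\[
\sum_{t=i}^ja_tx_t\le
\sum_{t=i}^j\Bigl[\Bigl(1-\frac\delta8\Bigr)\lambda x_t
+\frac{2\rho}5(x_t-y_t)\Bigr]+\Lambda(2x_i+x_j).
\]
\end{lemma}
\begin{proof}
We substitute $a_t=\lambda-u_t+q_t-q_{t-1}$. Summation by parts
and~(\ref{eq:slow}) give
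\[
\sum_{t=i}^j(q_t-q_{t-1})x_t
=q_jx_j-q_{i-1}x_i+\sum_{t=i}^{j-1}q_t(x_t-x_{t+1})
\le\Lambda x_j+3\eta\rho\sum_{t=i}^jq_tx_t.
\]
Let $g_t=3\eta\rho q_t+\delta\lambda/8$. It remains to show that
\begin{equation}\label{eq:goal}
\sum_{t=i}^jg_tx_t\le\frac{2\rho}5\sum_{t=i}^j(x_t-y_t)
+\sum_{t=i}^ju_tx_t+2\Lambda x_i.
\end{equation}
Call step $t$ {\em calm} if $P_t\le100\Lambda$.

Suppose that $t$ is not calm. Then $y_t/x_t=e^{-2\eta P_t}<e^{-1/2}$,
and so $x_t-y_t\ge0.39x_t$. Since $q_t\le\Lambda$ and
$\lambda\le16\rho/15$, we have $g_t\le3\rho/400+2\rho/15<0.15\rho$.
Hence $g_tx_t\le\frac{2\rho}5(x_t-y_t)$. The first sum on the right
of~(\ref{eq:goal}), whose terms are all nonnegative, pays for these
steps.

Suppose that $t$ is calm, and let $t-2K<s\le t$. If the protocol routes
$A$ packets through the link in steps $s+1,\dots,t$, then
$P_t\ge A-2\rho(t-s)$. Thus $A\le104\Lambda$, and
\[
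x_t\le e^{2\eta A}x_s\le e^{0.52}x_s\le2x_s.
\]
Moreover $g_t\le(q_t+\delta\Lambda)/(4K)$, because
$3\eta\rho\le1/(4K)$. For calm $t\in[i,j]$, Lemma~\ref{l:idle} now gives
\[
g_tx_t\le\frac1{4K}\sum_{s=t-2K+1}^tu_sx_t
\le\frac1{2K}\sum_{s=t-2K+1}^tu_sx_{\max\{s,i\}}.
\]
When we sum over these $t$, each $s$ appears at most $2K$ times. The
total is at most $\sum_{s=i}^ju_sx_s+2K\lambda x_i$, where we used
$u_s\le\lambda$ for $s<i$. This proves~(\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bucket}]
Let $X_t=\sum_ex_t(e)$ and $\Phi_t=\sum_e\Psi'_t(e)$. We sum
Lemma~\ref{l:step} over the steps $i,\dots,j$ and apply
Lemma~\ref{l:key} to each link. The coefficient of $x_t-y_t$ in the
result is $\eta\rho(\frac45(1+2\eta)-1)\le0$. The coefficient of $x_t$
is
\[
2\eta(1+2\eta)\Bigl(1-\frac\delta8\Bigr)\lambda-2\eta\rho+6\eta^2\rho^2
\le2\eta\lambda\Bigl(-\frac\delta{16}+5\eta\Bigr)
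\le-\frac{\eta\lambda\delta}{16},
\]
since $\rho\le\lambda\le1$ and $\eta\le\delta/200$. Finally,
$2\eta(1+2\eta)\Lambda\le1/100$. Therefore
\begin{equation}\label{eq:drift}
\Phi_j\le\Phi_{i-1}+\frac{2X_i+X_j}{100}
+\eta\lambda\sum_{t=i}^j\Bigl(2m-\frac{\delta X_t}{16}\Bigr).
\end{equation}

Let $Z=32m/\delta$. Given $j\ge0$, let $i\le j$ be the last step with
$X_i\le Z$. It exists because $X_0=m$. In the sum in~(\ref{eq:drift})
the terms with $t>i$ are negative, and the term $t=i$ contributes at
most $2\eta\lambda m\le Z/32$. Also
$\Phi_{i-1}\le\sum_e\Psi_i(e)\le2X_i\le2Z$, and $\Phi_j\ge0.99X_j$
by~(\ref{eq:slow}). It follows that $0.98X_j\le2.06Z$, and so
$X_j\le100m/\delta$.

Every link has $e^{\eta Q_j}\le X_j$, and hence
$Q_j\le400\Lambda\ln(100m/\delta)$. The number of packets routed through
the link in the $T$ steps ending with step $j$ is at most $Q_j+\rho T$.
\end{proof}

\subsection{Choosing the Parameters}
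\label{s:param}

Property (A2) asks for some slack. When $R=r$ we obtain it from the fact
that packets are indivisible.

\begin{lemma}\label{l:round}
If $0<r<1$ and $rw\ge1$, then some integer $K\in[w,2w]$ satisfies
$\lfloor rK\rfloor\le rK-1/2$.
\end{lemma}
\begin{proof}
Assume that $K=w$ fails. Suppose first that $r\le1/2$, and let
$j=\lfloor rw\rfloor$. Then $rw<j+1/2<2rw$. The first integer $K$ with
$rK\ge j+1/2$ lies in $(w,2w]$ and has $rK<j+1$, as required.

Suppose now that $\beta=1-r<1/2$. We need the fractional part of
$\beta K$ to lie in $(0,1/2]$. Let $j=\lceil\beta w\rceil$. Since $K=w$
fails, $j-\beta w<1/2<\beta w$, and so $\beta w\le j<2\beta w$. The
first integer $K$ with $\beta K>j$ lies in $(w,2w]$ and has
$\beta K\le j+\beta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $K$ from Lemma~\ref{l:round}, let $\lambda=\min\{R,2r\}$, and
define $\delta\in(0,1)$ by
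\[
(1-\delta)\lambda K=rK-1/2.
\]
Property (A1) holds because $K\ge w$ and $\lambda\ge r$. Property (A2)
holds because the reference load of $K$ steps is an integer that is at
most $rK$. Also $\delta\Lambda=(\lambda-r)K+1/2\ge1/2$. Hence
Theorem~\ref{t:bucket} applies.

Since $K\le2w$, we have $\Lambda\le4rw$ and
$\delta\lambda\ge\lambda-r+1/(4w)$. Therefore
\[
R-\rho=R-\lambda+\frac{\delta\lambda}{16}
\ge\frac1{16}\Bigl(R-r+\frac1{4w}\Bigr)\ge\frac{r\ve}{64}.
\]
If $\lambda=2r$ then $\delta\ge1/2$, and if $\lambda=R\le2r$ then
$\delta\ge\ve/8$. So in $T$ steps each link receives at most
\[
\Bigl(R-\frac{r\ve}{64}\Bigr)T+B\quad\mbox{packets, where }
B=1600\,rw\ln\Bigl(100m\Bigl(2+\frac8\ve\Bigr)\Bigr).
\]
This is at most $RT$ for all $T\ge W=\lceil64B/(r\ve)\rceil$. Rounding
up costs only a constant factor, since $w/\ve=rw/(R-r+1/w)\ge1/2$.
\end{proof}

\paragraph{Remarks.}
For $R=r$ the paths are $(W,r)$-admissible with $W=O(rw^2\log(m+rw))$,
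and on every interval their load exceeds the rate $r$ by only
$O(rw\log(m+rw))$ packets. Thus any scheduling protocol that is stable
on the network at rate $r$, for all window sizes, remains stable at rate
$r$ when the paths have to be found online.

\section{A Lower Bound on the Window}
\label{s:lower}

\begin{theorem}\label{t:lower}
For every $m\ge8$ there is a network with at most $m$ links with the
following property. Let $0<r\le R<1$ and $rw\ge1$. If a deterministic
source routing protocol finds $(W,R)$-admissible paths for all
$(w,r)$-admissible injections, then
\[
W=\Omega\Bigl(\frac w\ve\Bigl(\log m+
\min\Bigl\{\sqrt m,\ \log\Bigl(1+\frac1\ve\Bigr)\Bigr\}\Bigr)\Bigr).
\]
In particular, Theorem~\ref{t:main} is tight for $\ve\ge2^{-\sqrt m}$.
\end{theorem}

\paragraph{The network.}
Let $N=\lfloor\sqrt{m/2}\rfloor$. The network $G_N$ has $N$
node-disjoint {\em main links}. For each pair of main links there is a
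source with links to their two tails, and a destination with links from
their two heads. We call these {\em access links}. There are
$N+4\binom N2\le m$ links in all. A {\em pair packet} travels from the
source of a pair to its destination, and has exactly two paths. A {\em
solo packet} travels from the tail of a main link to its head, and has
exactly one.

Let $\ell=\lfloor rw\rfloor\ge rw/2$. A {\em tournament} among $2^j$
main links takes place within one step and has $j$ rounds. In each round
the adversary pairs up the remaining links and injects $\ell$ packets
for each pair. A link that receives at least half of them advances, and
the other link is eliminated. The reference paths use the eliminated
link. The protocol thus routes at least $j\ell/2$ packets through the
final winner. The reference paths put no load on the winner and at most
$\ell$ on any other link.

Let $r'=r-1/w\ge0$, so that $R-r'=r\ve$. The {\em background traffic} of
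a main link consists of $\lceil r't\rceil-\lceil r'(t-1)\rceil$ solo
packets in step $t$. In any $T$ consecutive steps their number differs
from $r'T$ by less than 1. For $T\ge w$ it is therefore at most $rT$.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We use two adversaries. The first holds a tournament with
$j=\lfloor\log_2N\rfloor$ rounds in step 1. It then gives the winner
background traffic, starting in that same step. These injections are
$(w,r)$-admissible. The load of the winner in the first $W$ steps shows
that $RW\ge j\ell/2+r'W$. Hence
\begin{equation}\label{eq:logm}
W\ge\frac{jw}{4\ve}=\Omega\Bigl(\frac w\ve\log m\Bigr).
\end{equation}

For the second adversary let $f=2^{24}$, and let $k$ be the largest
positive integer with $fk\le N$ and $f^k\le1/(5\ve)$. If there is none,
the minimum in the theorem is $O(1)$ and~(\ref{eq:logm}) suffices.
Otherwise the minimum is $O(k)$, and it is enough to prove
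$W\ge kw/\ve$. Note that in this case $rw\ge1/\ve\ge3$.

Divide time into {\em periods} of $4w$ steps. The adversary produces a
link of rank $k$ by the following recursion.
\begin{itemize}
\item To produce a link of rank 0, pick any main link that is not
reserved. This takes no time.
\item To produce a link of rank $i\ge1$, produce $f$ links of rank $i-1$
one after another, reserving each as it is produced. Hold a tournament
among them in step $2w$ of the next period. Then release them and return
the winner.
\end{itemize}
At most $k(f-1)<N$ links are reserved whenever a link is picked. The
recursion ends within $f^k$ periods. Every main link receives background
traffic forever, except during the periods in which it takes part in a
tournament.

We check admissibility on an interval $I$ of $T\ge w$ steps. An access
link carries bursts of at most $\ell\le rw$ packets, spaced at least
$4w$ steps apart, and $I$ contains at most $T/w$ of them. Now consider a
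main link. If $I$ lies within one period, the reference load is either
background traffic or at most $\ell$, and so is at most $rT$. Otherwise,
for each burst in $I$, the interval $I$ contains the first $2w$ steps or
the last $2w$ steps of the period of that burst. At least
$2wr'-1=2rw-3\ge\ell$ background packets were omitted in those steps.
Hence the reference load is at most that of uninterrupted background
traffic, which is at most $rT$.

The link of rank $k$ has won tournaments of ranks $1,\dots,k$ in
succession, and has taken part in no other tournament since the first of
these. Let $T=\max\{W,4wf^k\}$, and consider the $T$ steps that begin
with the period of that first tournament. In each of the $k$ tournament
periods the link misses at most $4rw$ background packets, and the
protocol gives it at least $12\ell\ge6rw$ pair packets. Therefore
\[
RT\ge r'T-1+2k\,rw\ge r'T+k\,rw,
\]
that is, $T\ge kw/\ve$. Since $4wf^k<w/\ve$, we conclude that
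$W=T\ge kw/\ve$.
\end{proof}

\section{Routing Weakly Admissible Injections}
\label{s:weak}

In this section the injections are only weakly $(w,r)$-admissible. We
write $L=rw\ge1$ and $R=(1+\xi)r$. As in~\cite{AFGZ}, the upper bounds
allow fractional reference paths.

\subsection{The Credit Protocol}

Once a window has ended, good fractional paths for its packets can be
found by linear programming. We use them to route later packets.

\paragraph{Protocol.}
Let $d(v)$ be the in-degree of node $v$. For a node $s$, let $V_s$ be
the set of other nodes that are reachable from $s$. Each source $s$
keeps a {\em credit} $c_s(e)\ge0$ for every link $e$, with the following
invariant.
\begin{quote}
At the start of each window, $c_s$ is an acyclic flow from $s$ that
delivers exactly $(L+1)d(v)$ units to each $v\in V_s$.
\end{quote}
Initially $c_s$ is any such flow. A packet from $s$ is routed on any
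simple path whose links all have $c_s(e)\ge1$, and these credits are
reduced by 1. At the end of a window we compute fractional paths for its
packets that put load at most $L$ on each link. For each $s$, we add to
$c_s$ the flow of the packets from $s$ in this solution, and then cancel
flow around directed cycles. The added flow has the same net inflow at
every node as the paths that were subtracted, so the invariant is
restored.

\begin{theorem}\label{t:credit}
For weakly $(w,r)$-admissible injections with $rw\ge1$, the credit
protocol finds a path for every packet. In any $T$ consecutive steps it
routes at most $rT+3nm\cdot rw$ packets through any link.
\end{theorem}
\begin{proof}
At most $Ld(v)$ packets of a window have destination $v$. Hence the net
inflow of $c_s$ at each $v\in V_s$ is at least $d(v)$ throughout the
window. Let $S$ be the set of nodes of $V_s$ that cannot currently be
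reached from $s$ along links with $c_s(e)\ge1$. Suppose that $S$ is
nonempty. At least one link and at most $\sum_{v\in S}d(v)$ links enter
$S$. Each has credit less than 1. (A link whose tail is outside
$V_s\cup\{s\}$ has no credit.) So the net inflow of $S$ is less than
$\sum_{v\in S}d(v)$, a contradiction. Thus a path always exists.

An acyclic flow puts at most its total value on any link. Hence
$\sum_sc_s(e)\le nm(L+1)$ at the start of each window. This sum grows by
at most $L$ at the end of a window, and drops by 1 for each packet
routed through $e$. An interval of $T$ steps crosses at most $T/w+1$
window boundaries. Its load on $e$ is therefore at most
$nm(L+1)+(T/w+1)L\le rT+3nmL$.
\end{proof}

\begin{corollary}\label{c:weak}
Let $0<\xi\le1$, $R=(1+\xi)r<1$ and $rw\ge1$. There is a deterministic
source routing protocol that finds $(W,R)$-admissible paths for all
weakly $(w,r)$-admissible injections, where
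$W=O(w\min\{\xi^{-2}\log m,\ \xi^{-1}nm\})$.
\end{corollary}
\begin{proof}
Theorem~\ref{t:credit} gives $W=\lceil3nmw/\xi\rceil$. This proves the
corollary if $1/\xi>nm$, so assume $1/\xi\le nm\le2m^2$. Take
$\lambda=R$, $K=\lceil4w/\xi\rceil$ and $\delta=\xi/4$. The reference
load of any $T\ge K$ steps is at most
\[
rT+2rw\le(1+\xi/2)rT\le(1-\delta)\lambda T,
\]
so (A1) and (A2) hold. Also $\delta\Lambda\ge rw\ge1$.
Theorem~\ref{t:bucket} gives
$W=O((K/\delta)\log(m/\delta))=O(w\xi^{-2}\log m)$. We use whichever of
the two protocols has the smaller window.
\end{proof}

\subsection{Lower Bounds}

The following bounds hold even if the protocol's paths need only be
weakly admissible.

\begin{theorem}\label{t:weaklower}
Let $m\ge16$, let $rw$ be a positive integer, and let $R=(1+\xi)r<1$
with $0<\xi\le1/12$. For each bound below there is a network with at
most $m$ links on which it is satisfied by every deterministic protocol
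that finds weakly $(W,R)$-admissible paths for all weakly
$(w,r)$-admissible injections.
\begin{itemize}
\item[(a)] $\lceil W/w\rceil\ge\ln(\xi N)/(65\xi^2)$, where
$N=\lfloor\sqrt{m/2}\rfloor$.
\item[(b)] $\lceil W/w\rceil=\Omega(\min\{\xi^{-2},\ \xi^{-1}m^2\})$.
\end{itemize}
\end{theorem}

Bound (a) is $\Omega(\xi^{-2}\log m)$ for $\xi\ge m^{-1/3}$. Since
$n\le2m$, bound (b) is always within a factor $O(\log m)$ of
Corollary~\ref{c:weak}, and within a constant factor for
$\xi\le m^{-2}$.

\begin{proof}
Let $t=\lceil W/w\rceil$ and $B=\xi t$. Each network has some {\em
tracked} links, and each tracked link is the only path between its
endpoints. All packets of a window are injected in its first step.

In a {\em move} the adversary injects $L$ packets between two nodes that
are joined by exactly two paths, which are link-disjoint. The protocol
puts a fraction $p\ge1/2$ of them on one path, and the adversary takes
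the other as their reference path. The moves of one window use disjoint
sets of links. After them, the adversary injects $L$ single-link packets
on each tracked link that has no reference load in this window. These
injections are weakly $(w,r)$-admissible.

The {\em excess} $z(e)$ of a tracked link is the number of packets that
the protocol has routed through it, divided by $L$, minus the number of
windows so far. A move raises the excess by $p$ on the tracked links of
one path and lowers it by $p$ on those of the other. All other excesses
are unchanged. The first $W$ steps contain the injections of exactly $t$
windows, so $z(e)\le RW/L-t\le B$ after window $t$. The same holds after
every earlier window, because the adversary could stop making moves.

\medskip\noindent{\em Part (a).}
We use $G_N$ and track its main links. Let $\alpha=65\xi$, so that
$\alpha^2<32$, and let $\Phi=\sum_e\exp(\alpha z(e))$. The excesses sum
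to zero, so $\Phi\ge N$ by convexity. Suppose for a contradiction that
$e^{\alpha B}\le\xi N$.

Before each window, group the links according to which of the intervals
$(B-\frac{j+1}4,B-\frac j4]$, $j\ge0$, contains their excess. Pair up
the links within each group, leaving out at most one, and make a move on
every pair. The links left out contribute at most
\[
\sum_{j\ge0}e^{\alpha(B-j/4)}\le e^{\alpha B}\Bigl(1+\frac4\alpha\Bigr)
\le\frac{e^{\alpha B}}{2\xi}\le\frac\Phi2
\]
to $\Phi$. Within a pair, the sum of the excesses is preserved, and
their distance goes from at most $1/4$ to at least $3/4$. The
contribution of the pair is thus multiplied by at least
\[
\frac{\cosh(3\alpha/8)}{\cosh(\alpha/8)}=2\cosh(\alpha/4)-1
\ge1+\frac{\alpha^2}{16}.
\]
Hence each window multiplies $\Phi$ by at least
$1+\alpha^2/32\ge e^{\alpha^2/64}$. After $t$ windows we obtain
$Ne^{\alpha^2t/64}\le\Phi\le Ne^{\alpha B}=Ne^{\alpha^2t/65}$, which is
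impossible. Therefore $65\xi^2t=\alpha B>\ln(\xi N)$.

\medskip\noindent{\em Part (b).}
Let $M=\lfloor m/8\rfloor\ge2$. Take two node-disjoint directed paths,
called rails, each with links numbered $-(M-1),\dots,M-1$ in order.
These links are tracked. For $0\le i<M$, add a source $s_i$ with a link
to the tail of link $-i$ on each rail. For $0\le j<M$, add a destination
$v_j$ with a link from the head of link $j$ on each rail. There are
$8M-2\le m$ links. A packet from $s_i$ to $v_j$ has exactly two paths,
each using the links $-i,\dots,j$ of one rail.

Let $z_i$ be the excess of link $i$ on the first rail. Its excess on the
second rail is $-z_i$, and so $|z_i|\le B$. A single move shows that
$B\ge1/2$. If $8B+1>M^2$ then $t>(M^2-1)/(8\xi)$ and we are done.
Otherwise let $h=\lceil\sqrt{8B+1}\,\rceil\le M$ and $H=h^2$, so that
$8B+1\le H\le40B$. Define
\[
Y=h\sum_{i=1}^{h-1}z_{-i}+\sum_{j=1}^{h-1}z_j,\qquad
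\Phi=2z_0^2+\frac{H-1}2z_0-Y.
\]
Since $|4z_0|\le(H-1)/2$, some integer $k\in[0,H-1]$ is within $1/2$ of
$4z_0+(H-1)/2$. In each window the adversary finds such a $k$, writes
$k=hi+j$ with $0\le i,j<h$, and makes one move from $s_i$ to $v_j$. This
adds the same number $\tau$, with $|\tau|\ge1/2$, to each of
$z_{-i},\dots,z_j$. So $Y$ grows by $k\tau$, and $\Phi$ grows by
\[
\tau\Bigl(4z_0+\frac{H-1}2-k\Bigr)+2\tau^2
\ge2\tau^2-\frac{|\tau|}2\ge\frac14.
\]
Initially $\Phi=0$. Since $|Y|\le HB$, we always have
$\Phi\le2B^2+3HB/2\le62B^2$. Therefore $t/4\le62\xi^2t^2$, that is,
$t\ge1/(248\xi^2)$.
\end{proof}

\paragraph{Remarks.}
These adversaries inject only once every $w$ steps. Their reference
paths therefore have load at most $rw$ on {\em every} interval of
exactly $w$ steps. So Theorem~\ref{t:main} depends on the constraint for
longer intervals, which is part of the definition of admissibility
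in~\cite{AFGZ}. Our proof uses it in Lemma~\ref{l:idle}.

\section{Conclusions}

We have shown that the deterministic competitive ratio of source routing
for $(w,r)$-admissible injections is
$\Theta(\ve^{-1}\log(m+\ve^{-1}))$ when $\ve\ge2^{-\sqrt m}$, and that
the upper bound holds for all $r\le R<1$. The exact ratio for smaller
$\ve$ remains open. For weakly admissible injections a factor of
$\log m$ remains in the range $m^{-2}<\xi<m^{-1/3}$. Finally, the
two-bucket protocol uses current link lengths, whereas~\cite{AFGZ} also
treats delayed, in-band updates. It would be interesting to know how
much delay is compatible with the bound of Theorem~\ref{t:main}.

\begin{thebibliography}{99}

\bibitem{AKOR}
{\sc W.~Aiello, E.~Kushilevitz, R.~Ostrovsky, and A.~Ros\'en}, {\em
Adaptive packet routing for bursty adversarial traffic}, in Proc.\ 30th
ACM Symposium on Theory of Computing, 1998, pp.~359--368.

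\bibitem{Carpool}
{\sc M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, and
O.~Waarts}, {\em Fairness in scheduling}, Journal of Algorithms, 29
(1998), pp.~306--357.

\bibitem{AAFKLL}
{\sc M.~Andrews, B.~Awerbuch, A.~Fern\'andez, J.~Kleinberg, T.~Leighton,
and Z.~Liu}, {\em Universal stability results and performance bounds for
greedy contention-resolution protocols}, Journal of the ACM, 48 (2001),
pp.~39--69.

\bibitem{AFGZ}
{\sc M.~Andrews, A.~Fern\'andez, A.~Goel, and L.~Zhang}, {\em Source
routing and scheduling in packet networks}, arXiv:cs/0203030, 2002.
Preliminary version in FOCS 2001. Theorem numbers refer to the arXiv
version.

\bibitem{AAFPW}
{\sc J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts}, {\em
On-line routing of virtual circuits with applications to load balancing
and machine scheduling}, Journal of the ACM, 44 (1997), pp.~486--504.

\bibitem{AAP}
{\sc B.~Awerbuch, Y.~Azar, and S.~Plotkin}, {\em Throughput competitive
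on-line routing}, in Proc.\ 34th IEEE Symposium on Foundations of
Computer Science, 1993, pp.~32--40.

\bibitem{ANR}
{\sc Y.~Azar, J.~Naor, and R.~Rom}, {\em The competitiveness of on-line
assignments}, Journal of Algorithms, 18 (1995), pp.~221--237.

\bibitem{Barany}
{\sc I.~B\'ar\'any}, {\em On a class of balancing games}, Journal of
Combinatorial Theory, Series A, 26 (1979), pp.~115--126.

\bibitem{BKRSW}
{\sc A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P.
Williamson}, {\em Adversarial queuing theory}, Journal of the ACM, 48
(2001), pp.~13--38.

\bibitem{Cruz}
{\sc R.~L. Cruz}, {\em A calculus for network delay, Part I: Network
elements in isolation}, IEEE Transactions on Information Theory, 37
(1991), pp.~114--131.

\bibitem{Gamarnik}
{\sc D.~Gamarnik}, {\em Stability of adaptive and non-adaptive packet
routing policies in adversarial queueing networks}, in Proc.\ 31st ACM
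Symposium on Theory of Computing, 1999, pp.~206--214.

\bibitem{GK}
{\sc N.~Garg and J.~K\"onemann}, {\em Faster and simpler algorithms for
multicommodity flow and other fractional packing problems}, in Proc.\
39th IEEE Symposium on Foundations of Computer Science, 1998,
pp.~300--309.

\bibitem{HPRSZ}
{\sc B.~Haeupler, S.~Patel, A.~Roeyskoe, C.~Stein, and G.~Zuzic}, {\em
Polylog-competitive deterministic local routing and scheduling},
arXiv:2403.07410, 2024.

\bibitem{Neely}
{\sc M.~J. Neely}, {\em Universal scheduling for networks with arbitrary
traffic, channels, and mobility}, arXiv:1001.0960, 2010.

\bibitem{Spencer}
{\sc J.~Spencer}, {\em Balancing games}, Journal of Combinatorial
Theory, Series B, 23 (1977), pp.~68--74.

\end{thebibliography}
\end{document}
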